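# How Many Pure Measurement Variables Can Non-Gaussianity Replace? A Sharp Bound for Multi-Factor Measurement Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-factor measurement models, non-Gaussian noise lets two pure measurement variables do the work of three. We determine how far this exchange goes when a cluster may have any number of latent parents and the noise distributions are unknown. We consider linear acyclic models with generic parameters and finite variances. The latent variables form causally ordered groups, and each measured variable loads on all or none of a group. Cross-loadings and edges between measured variables are allowed, but edges from measured to latent variables are not. For a group of $d$ latent variables, $g$ of which have Gaussian noise, put

$$m^*(d,g)=\max\{d+1,\;g+q(d)\},\qquad q(d)=\min\Big\{q\in\mathbb N:\tbinom q2>d\Big\}\approx\sqrt{2d}.$$

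We first show that, among models in which every group has at least $m^*(d,g)$ pure measurement variables, the observed distribution determines the pure measurement model. We then show that the bound is sharp in the worst case: for every $d$, $g$ and $2\le m<m^*(d,g)$, a single group with only $m$ pure measurement variables can make the pure measurement model ambiguous. Thus each non-Gaussian latent noise term replaces exactly one pure measurement variable, until $d+1$ remain.

## 1. Introduction

Causal relations among latent variables are usually learned in two steps. One first finds a pure measurement model, which says which measured variables reflect which latent variables and nothing else. One then studies the latent variables through that model [2]. An error in the first step is inherited by the second, so it matters how many pure measurement variables the first step requires.

Existing answers are mainly of two kinds. The first uses rank constraints on covariances. It needs three pure measurement variables per latent variable in 1-factor models [2,3], and it works with sextets in 2-factor models [4]. For a group of $d$ latent variables, it needs $d+1$ pure children and $d+1$ further neighbours [5,6]. The second kind assumes that all noise terms are non-Gaussian. It needs two pure measurement variables per latent variable [7], and $2d$ per group [8]. In this fully non-Gaussian setting, identifiability and equivalence have since been characterized for general graphs [9,10].

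Xie et al. [1] combined the two kinds of information for 1-factor models with impure variables and unknown noise distributions. Li, Zhang and Liu [11] weakened the assumptions further, still giving each latent variable pure children of its own. These works leave open what partial non-Gaussianity is worth when several latent variables are measured together.

The closest quantitative results concern one block of variables whose errors are assumed independent. For Gaussian factors, the threshold for generic identification of the error variances is Ledermann's bound [12–15], which was applied to causal discovery in [18]. Bonhomme and Robin [16] identify non-Gaussian factors from moments. Wang and Seigal [17] show that a generic $I\times J$ mixing matrix with at most one Gaussian source is identifiable when $J\le\binom I2$. Our inequality $\binom{m-g}{2}>d$ is the strict Ledermann inequality when $g=d$. It is the Wang–Seigal inequality, with $I=m$ and $J=m+d$, when $g=1$. Here, however, $g$ is arbitrary, the groups cause one another, and the clusters and their purity must themselves be discovered.

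Our contributions, for the generic linear models of Section 2, are as follows.

1. We show that covariances identify the pure measurement model among models with at least $d+q(d)$ pure measurement variables per group. For $d\ge2$, this includes models that satisfy no rank constraint at all.
2. We show that a non-Gaussian latent noise term acts as one additional measurement variable.
3. We deduce that $m^*(d,g)$ pure measurement variables per group suffice for every mixture of Gaussian and non-Gaussian noise.
4. We construct ambiguous models for every smaller number $m\ge2$.

Proofs are in the Appendix.

## 2. Notation and Graph Terminology

Let $G$ be a directed acyclic graph on measured variables $X=(X_1,\dots,X_n)$ and latent variables $L$. We identify a measured variable with its index.

**Definition 1 (Model).** Each variable $V$ is a linear combination of its parents plus a noise term $\varepsilon_V$. The noise terms are independent and centred, with variances $\omega_V\in(0,\infty)$ and otherwise arbitrary distributions. No measured variable is a parent of a latent variable. The latent variables are partitioned into *groups* $L_1,\dots,L_k$ such that:

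- no edge goes from a later group to an earlier one;
- a measured child of one member of a group is a child of all its members.

Edges within a group, edges to later groups, and edges between measured variables are otherwise unrestricted. A measured variable may have parents in several groups.

**Definition 2 (Pure measurement model).** A measured variable is a *pure measurement variable* of $L_j$ if its parent set is $L_j$ and it has no children. These variables form the *pure cluster* $P_j$. Write $d_j=|L_j|$ and $m_j=|P_j|$, and let $g_j$ count the members of $L_j$ with Gaussian noise. The *pure measurement model* is the set of pairs $(P_j,d_j)$.

Every model in this paper, true or alternative, satisfies two assumptions.

**Assumption 1 (Two pure measurement variables).** $m_j\ge2$ for every $j$.

**Assumption 2 (Genericity).** The edge coefficients and noise variances are algebraically independent over $\mathbb Q$.

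Assumption 2 holds for almost all parameter values. It is a form of faithfulness that covers all polynomial constraints (compare [19]). Without some such assumption, a complete graph with no latent variables would explain any Gaussian data.

**Definition 3 (Candidate, regular model).** A *candidate* for $G$ is a model with the same distribution of $X$. A model is *regular* if $m_j>d_j$ for every group that shares a measured child with another group.

A candidate may differ from $G$ in its groups, its graph and its noise distributions. Every 1-factor model is regular, and so is every model without cross-loadings.

We write $\Lambda_j$ for the $m_j\times d_j$ matrix of coefficients from $L_j$ to $P_j$, and $e_i$ for a coordinate vector. For vectors or matrices of equal size, put $A\vee B=AB^\top+BA^\top$.

## 3. Identifiability with Second-Order Statistics

We allow some auxiliary measurements, which Section 4 will obtain from non-Gaussianity.

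**Definition 4 (Probe).** Let $V$ be a variable with at least one child. A *probe* of $\varepsilon_V$ is a variable $Y=\mu\varepsilon_V+\eta$, where $\eta$ is a new independent noise term of variance $\nu>0$. A *probed model* has at most one probe per noise term, and Assumption 2 covers the numbers $\mu,\nu$ as well. We write $Z$ for the vector of measured variables and probes, $\Sigma=\operatorname{Cov}(Z)$, and $h_j$ for the number of probed noise terms in $L_j$.

Let $Q_j$ consist of $P_j$ and the probes of $L_j$, and let $O_j=Q_1\cup\dots\cup Q_j$. In this section $G$ is a probed model with

$$m_j>d_j\quad\text{and}\quad\binom{m_j+h_j-d_j}{2}>d_j\qquad\text{for all }j.\tag{1}$$

Instead of writing down the constraints on $\Sigma$, we compare Jacobians, as has been done for other algebraic models [20]. A *tangent direction* of a model is a directional derivative of $\Sigma$ with respect to the parameters, taken at their actual values.

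**Lemma 1.** Two probed models with the same $\Sigma$ have the same tangent directions.

Each edge of an alternative model therefore gives a tangent direction of $G$. This lets us answer two questions.

- **P1.** Which parents can an alternative model give to a pure measurement variable?
- **P2.** Can it give that variable a child?

Propositions 1 and 2 supply the respective obstructions.

**Proposition 1.** Let $i\in P_j$, let $z\ne i$ be a measured variable, and let $\delta\in\mathbb R$. Suppose that $e_i\vee(\Sigma e_z-\delta e_z)$ is a tangent direction of $G$. Then $\delta=\omega_z$. If also $\Sigma_{iz}\neq0$, then $z\in P_j$.

**Proposition 2.** If a tangent direction $\dot\Sigma$ of $G$ vanishes on $O_j\times O_j$, then every column of $\dot\Sigma_{P_j,\cdot}$ lies in $\operatorname{col}\Lambda_j$. In contrast, $\Sigma_{P_j,i}\notin\operatorname{col}\Lambda_j$ for each $i\in P_j$.

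**Theorem 1.** Let $G$ satisfy (1), and let $G'$ be a regular probed model with the same measured variables and the same $\Sigma$. Then each $P_j$ is a pure cluster of $G'$, with $d_j$ latent parents and the same noise variances $\omega_i$ for $i\in P_j$.

Without probes, (1) reads $m_j\ge d_j+q(d_j)$.

**Example 1.** Take a single group with only pure children and $m\le 2d+1$. No minor of $\operatorname{Cov}(X)$ vanishes. Indeed, in the minor with rows $A$ and columns $B$, the coefficient of $\prod_{i\in A\cap B}\omega_i$ is, up to sign, a minor with disjoint rows and columns. Its order is at most $d$, so it is nonzero. Rank constraints therefore cannot distinguish this model from a complete graph. Theorem 1 does so as soon as $m\ge d+q(d)$.

## 4. Identifiability with High-Order Statistics

We use the following classical result ([21, Theorem 10.3.1]; see also [22, Theorem 4.2]).

**Kagan–Linnik–Rao theorem.** Let $A\varepsilon$ and $A'\varepsilon'$ have the same distribution, where $\varepsilon$ and $\varepsilon'$ each have independent nondegenerate components. Suppose that the columns within each matrix are nonzero and pairwise non-proportional. Then each column of $A$ that belongs to a non-Gaussian component is proportional to a column of $A'$ that belongs to a non-Gaussian component.

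The covariance of $X$ with a probe is a multiple of such a column. So the distribution of $X$ already contains what a probe of a non-Gaussian noise term would add to the covariance matrix.

**Proposition 3.** Let $G'$ be a candidate for $G$. In both models, attach a probe to the noise term of every variable that has a child and non-Gaussian noise. The probes can be ordered, and their parameters chosen, so that both probed models satisfy Assumption 2 and have the same $\Sigma$.

The underlying idea, that non-Gaussianity can stand in for an instrument, goes back to Geary [23]. Proposition 3 needs no moments beyond the second.

## 5. Identifiability with Arbitrary Noise Distributions

With the probes of Proposition 3 we have $h_j=d_j-g_j$, and (1) becomes $m_j\ge m^*(d_j,g_j)$.

**Theorem 2 (Sufficiency).** Suppose that $m_j\ge m^*(d_j,g_j)$ for every group of $G$.

(a) In every regular candidate, each $P_j$ is a pure cluster, with $d_j$ latent parents and the same noise variances $\omega_i$ for $i\in P_j$.

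(b) Every candidate whose own groups meet the bound has the same pure measurement model as $G$.

The candidate in (a) need not meet the bound. It may then have additional clusters, formed from variables that are impure in $G$.

The table compares $m^*$ with the $2d+2$ variables needed before an isolated group satisfies any rank constraint, and with the $2d$ required in [8].

| $d$ | $m^*$ for $g=d$ | $m^*$ for $g=d-1$ | $m^*$ for $g=0$ | $2d+2$ | $2d$ |
|---|---|---|---|---|---|
| 2 | 5 | 4 | 3 | 6 | 4 |
| 3 | 7 | 6 | 4 | 8 | 6 |
| 10 | 16 | 15 | 11 | 22 | 20 |
| 50 | 61 | 60 | 51 | 102 | 100 |

The minimum $d+1$ is reached once $q(d)-1$ of the latent noise terms are non-Gaussian. For $d=50$, ten are enough, even if all measurement errors are Gaussian.

## 6. A Matching Lower Bound

Call a group *terminal* if its members have no children other than its pure measurement variables, and its members with Gaussian noise have no parents. Say that a noise term *has a Gaussian component* if it is the sum of a nondegenerate Gaussian variable and an independent, possibly zero, variable.

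**Theorem 3 (Necessity).** Let $d\ge1$, $0\le g\le d$ and $2\le m<m^*(d,g)$. There is a model in which one group has $(d_j,g_j,m_j)=(d,g,m)$, all other groups meet the bound, and some candidate has a different pure measurement model. More precisely:

(a) If $m\le d$, there is such a graph for which, for all generic parameters and all noise distributions, a pure and an impure variable can exchange roles.

(b) Let $m>d$ and $\binom{m-g}{2}\le d$. Let $G$ be any regular model with a terminal group of this type. Suppose that the noise terms of the group and of its children have Gaussian components. Then:

&nbsp;&nbsp;(i) some regular candidate gives this cluster $d+1$ latent parents;

&nbsp;&nbsp;(ii) if $m\ge4$ and some member of the cluster has Gaussian noise, some regular candidate keeps $d$ and $g$ but has an edge inside the cluster.

For $m>d$, the candidates in (b) are of exactly the kind that Theorem 2(a) excludes at and above the bound. Part (b)(i) allows every measurement error to be non-Gaussian, so non-Gaussian errors do not lower the bound. Part (b)(ii) shows that for $d\ge3$, knowing $d$ and $g$ does not lower it either. The candidate in (a) is a relabelling of the true graph.

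**Remark (1-factor models).** We have $m^*(1,0)=3$ and $m^*(1,1)=4$, each one more than the familiar number. There is no conflict with [1], where each cluster is assumed to have one latent parent. Theorem 3(b) with $(d,g,m)=(1,0,2)$ shows that this assumption is essential. Even when all true noise terms are non-Gaussian, two pure measurement variables may fail to rule out a second, Gaussian, latent parent.

## 7. Conclusion and Further Research

For generic linear models with causally ordered groups, the worst-case number of pure measurement variables that a group needs is $\max\{d+1,g+q(d)\}$. Non-Gaussianity therefore saves at most $q(d)-1$ of them.

Particular graphs may need fewer, since neighbouring groups carry information, and an exact criterion for each graph remains open. Our results concern the population distribution. They do not provide an efficient algorithm or finite-sample guarantees.

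## Appendix. Proofs

### A.1 Preliminaries

Let $F_j$ be the matrix of total effects of the noise terms of $L_j$ on $Z$, and let $\Omega_j$ be their diagonal covariance matrix. The rows of $F_j$ in $O_{j-1}$ vanish identically. Its rows in $P_j$ form the matrix $M_j=\Lambda_j(I-B_j)^{-1}$, where $B_j$ holds the coefficients within $L_j$. The row of a probe of $L_j$ has the single nonzero entry $\mu$.

Replacing $\Lambda_j$ by $M_j$ in the list of parameters does not change the field they generate. Hence the entries of $M_j$ and the numbers $\mu$ are algebraically independent. We also use the following facts without comment.

- All square submatrices of $\Lambda_j$ and $M_j$ are invertible.
- A total effect is nonzero whenever there is a directed path.
- $\operatorname{Cov}(L)$ is positive definite.
- The noise term of a childless variable affects no other coordinate of $Z$.

**Proof of Lemma 1.** Let $\theta$ and $\theta'$ be the two parameter vectors. Since $\theta'$ is algebraically independent, $\partial/\partial\theta'_s$ is a derivation of the field $\mathbb Q(\theta')$. In characteristic zero it extends to a derivation $\partial$ of $\mathbb R$. The entries of $\Sigma$ are integer polynomials in $\theta'$, and also in $\theta$. The chain rule gives

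$$\frac{\partial\Sigma}{\partial\theta'_s}=\partial\Sigma=\sum_t(\partial\theta_t)\frac{\partial\Sigma}{\partial\theta_t}.$$

This proves one inclusion, and the other follows by symmetry. ∎

The next lemma adapts the usual dimension count for factor analysis [13,15] to probes.

**Lemma 2.** Fix a group with $m>d$ and drop the index $j$. Let $F$ consist of the rows $Q$ of $F_j$, and put $p=m+h$ and $r=p-d$.

(a) Suppose $\binom r2>d$, and let $i\ne z$ lie in $P$. If $A\vee F+\Delta=\gamma\,e_i\vee e_z$ with $\Delta$ diagonal, then $\Delta=0$ and $\gamma=0$.

(b) Suppose $\binom r2\le d$. Then every symmetric $p\times p$ matrix has the form $A\vee F+\Delta$ with $\Delta$ diagonal.

*Proof.* For any $p\times d$ matrix $F$ of rank $d$, and any $r\times p$ matrix $H$ with kernel $\operatorname{col}F$,

$$\{A\vee F: A\in\mathbb R^{p\times d}\}=\{S=S^\top:HSH^\top=0\}.\tag{2}$$

To see this, change basis so that $F=(I,0)^\top$. In particular, the dimension of this space depends only on $p$ and $d$.

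Each assertion is therefore a lower bound on the rank of a matrix whose entries are integer polynomials in the entries of $F$. By genericity, it suffices to verify it for one $F$ of rank $d$ with the prescribed zeros in the probe rows.

Write $H_x$ for the columns of $H$. By (2), assertion (a) says that the matrices $H_xH_x^\top$ for $x\in Q$, together with $H_i\vee H_z$, are linearly independent. Assertion (b) says that the $H_xH_x^\top$ span all symmetric $r\times r$ matrices.

Every $H$ whose submatrix $H_P$ has rank $r$ arises from such an $F$. For a noise term with probe $y$, take $\mu=1$ and choose its effects $a\in\mathbb R^P$ with $H_Pa=-H_y$. For the other $d-h=m-r$ noise terms, take a basis of $\ker H_P$. We may thus choose $H$ freely, subject to this rank condition.

Let $f_1,\dots,f_r$ be a basis of $\mathbb R^r$, and let $\mathcal E=\{f_a\}\cup\{f_a+f_b:a<b\}$. The matrices $ff^\top$ with $f\in\mathcal E$ form a basis of the symmetric matrices. Note that $|\mathcal E|=r+\binom r2$, $p=r+d$ and $m\ge r$.

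In case (a), $p<|\mathcal E|$. Choose distinct columns from $\mathcal E\setminus\{f_1+f_2\}$, with $H_i=f_1$, $H_z=f_2$, and all the $f_a$ among the columns of $H_P$. The expansion of $f_1\vee f_2$ involves the omitted basis matrix, so independence holds.

In case (b), $p\ge|\mathcal E|$. Use every member of $\mathcal E$, again with all the $f_a$ in $H_P$. ∎

In the next lemma and in A.2, $G$ satisfies (1), and a dot denotes the derivative along a fixed direction in its parameter space.

**Lemma 3.** Let $i\in P_j$ and $z\in(P_1\cup\dots\cup P_j)\setminus\{i\}$. Let $w$ be a linear combination of the columns of $F_1,\dots,F_j$. If $\dot\Sigma$ agrees with $e_i\vee(w+\gamma e_z)$ on $O_j\times O_j$, then $\gamma=0$ and $\dot\omega_x=0$ for all $x\in P_j$.

*Proof.* Restrict all vectors and matrices to $O_j$. There

$$\Sigma=\sum_{l\le j}F_l\Omega_lF_l^\top+D,$$

where the diagonal matrix $D$ holds each variable's own noise variance. Write $w=\sum_lF_lc_l$, and set

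$$A_l=\dot F_l\Omega_l+\tfrac12F_l\dot\Omega_l-e_ic_l^\top,\qquad S_l=A_l\vee F_l.$$

The hypothesis becomes

$$S_1+\dots+S_j+\dot D=\gamma\,e_i\vee e_z.\tag{3}$$

Both $A_l$ and $F_l$ vanish in the rows $O_{l-1}$, so $S_l$ does too.

We show by induction that $S_l=0$ for $l<j$. Suppose this holds for all smaller indices. On $Q_l\times Q_l$, equation (3) reads $S_l+\dot D=0$. By Lemma 2(a), $\dot D$ vanishes on $Q_l$.

Since $m_l>d_l$, we can choose $J\subseteq P_l\setminus\{z\}$ of size $d_l$. By (3), the rows $J$ of $S_l$ vanish. The bilinear form $S_l$ also vanishes on $\ker F_l^\top\times\ker F_l^\top$. The rows $J$ of $F_l$ form an invertible matrix, so $\ker F_l^\top$ and the vectors $e_x$, $x\in J$, together span the whole space. Hence $S_l=0$.

We are left with $S_j+\dot D=\gamma\,e_i\vee e_z$. If $z\in O_{j-1}$, the entry $(z,i)$ gives $\gamma=0$. In either case, Lemma 2(a) applied to $Q_j\times Q_j$ completes the proof. ∎

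### A.2 Proofs of Propositions 1 and 2

Fix a matrix $K$ with kernel $\operatorname{col}\Lambda_j$. For $i\in P_j$ we have $Ke_i\ne0$, because the other $m_j-1$ rows of $\Lambda_j$ have rank $d_j$.

Put $C=\operatorname{Cov}(L_j,Z)$. The matrix $\Sigma_{P_j,\cdot}$ equals $\Lambda_jC$ with $\omega_x$ added in each position $(x,x)$, $x\in P_j$. So whenever $\dot\omega_x=0$ on $P_j$,

$$K\dot\Sigma_{P_j,\cdot}=K\dot\Lambda_jC.\tag{4}$$

**Proof of Proposition 1.** Let $u=\Sigma e_z-\delta e_z$ and $\dot\Sigma=e_i\vee u$. On $O_j$, the vector $u$ is a combination of the columns of $F_1,\dots,F_j$, plus $(\omega_z-\delta)e_z$ if $z\in O_j$. Lemma 3 applies, with $\gamma=0$ and an arbitrary second index when $z\notin O_j$. It gives (4), and it gives $\delta=\omega_z$ if $z\in O_j$. This settles the case $z\in P_j$.

Now let $z\notin P_j$. Then $u_{P_j}=\Lambda_j\operatorname{Cov}(L_j,X_z)$, so $Ku_{P_j}=0$, and (4) becomes

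$$(Ke_i)\,u^\top=K\dot\Lambda_jC.$$

Hence $u=C^\top c$ for some $c$. The variable $W=X_z-c^\top L_j$ then satisfies

$$\operatorname{Cov}(Z,W)=\delta e_z.$$

For every group $L_l$, the set $P_l\setminus\{z\}$ has at least $d_l$ members. They and their noise terms are uncorrelated with $W$, so $\operatorname{Cov}(L_l,W)=0$. The latent noise terms are linear combinations of $L$, so none of them occurs in $W$. Thus $W=\sum_t\alpha_{zt}\varepsilon_t$, where $t$ ranges over the measured variables and $\alpha_{xt}$ is the total effect of $\varepsilon_t$ on $X_x$.

For each measured $x\ne z$ we obtain $\sum_t\omega_t\alpha_{xt}\alpha_{zt}=0$. The variances are algebraically independent of the coefficients, so every summand is zero. The summands $t=x$ and $t=z$ show that $x$ is neither a parent nor a child of $z$.

Therefore $W=\varepsilon_z$, which gives $\delta=\omega_z$ and $X_z=c^\top L_j+\varepsilon_z$. So $z$ is childless and its parents lie in $L_j$. As $z\notin P_j$, it has no parents at all, and $\Sigma_{iz}=0$. ∎

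**Proof of Proposition 2.** Lemma 3 with $w=0$ and $\gamma=0$ gives (4). The columns $P_j$ of (4) read $0=K\dot\Lambda_j\operatorname{Cov}(L_j)\Lambda_j^\top$, so $K\dot\Lambda_j=0$. Hence $K\dot\Sigma_{P_j,\cdot}=0$. On the other hand, $K\Sigma_{P_j,i}=\omega_iKe_i\ne0$. ∎

### A.3 Proof of Theorem 1

Primes refer to $G'$. By Lemma 1, every tangent direction of $G'$ is one of $G$. We use induction on $j$, so we may assume that $P_1,\dots,P_{j-1}$ are pure clusters of $G'$.

*Step 1: in $G'$, no member of $P_j$ has a child or a measured parent.* Take the members $i$ of $P_j$ in reverse topological order of $G'$, and assume the claim for those that follow $i$.

Suppose that $G'$ has an edge $i\to y$. Then $y$ and its descendants come after $i$ and have measured parents. So none of them lies in $P_1\cup\dots\cup P_j$. Probes do not depend on edge coefficients. The derivative $\dot\Sigma$ with respect to the coefficient of $i\to y$ therefore vanishes on $O_j\times O_j$, while $\dot\Sigma_{P_j,y}=\Sigma_{P_j,i}$. This contradicts Proposition 2, so $i$ is childless.

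Suppose that $G'$ has an edge $z\to i$ with $z$ measured. As $i$ is childless, the derivative with respect to its coefficient is $e_i\vee\Sigma e_z$. Proposition 1 gives $\omega_z=0$, which is impossible.

*Step 2: $P_j$ contains the pure cluster of each of its parent groups in $G'$.* Let $\mathcal I$ index the groups of $G'$ with a child in $P_j$. The members of $P_j$ are pairwise correlated, so by Step 1 each has at least one parent group.

Let $l\in\mathcal I$, let $i\in P_j$ be a child of $L'_l$, and let $z\in P'_l\setminus\{i\}$. Vary the loadings of $i$ on $L'_l$ in the direction of the loadings of $z$. Only $X_i$ changes, at the rate $X_z-\varepsilon'_z$. The resulting tangent direction is

$$e_i\vee(\Sigma e_z-\omega'_ze_z).$$

Genericity of $G'$ gives $\Sigma_{iz}\ne0$, so $z\in P_j$ by Proposition 1. Hence $P'_l\subseteq P_j$. Since $m'_l\ge2$, the same argument with both $i$ and $z$ in $P'_l$ gives $\omega'_z=\omega_z$ for every $z\in P'_l$.

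*Step 3: there is only one such group.* Let $P^*=\bigcup_{l\in\mathcal I}P'_l$. For $T\subseteq P^*$, compute the rank of $\Sigma_{TT}-\operatorname{diag}(\omega_x)_{x\in T}$ in each model. This gives

$$\min(|T|,d_j)=\sum_{l\in\mathcal I}\min(|T\cap P'_l|,\,d'_l).\tag{5}$$

Suppose that $m'_l\le d'_l$ for all $l\in\mathcal I$. By regularity, each member of $P_j$ then has exactly one parent group, so $P^*=P_j$. Equation (5) with $T=P_j$ gives $d_j=m_j$, contrary to (1).

So some $l\in\mathcal I$ has $m'_l>d'_l$. Taking $T=P'_l$ in (5) gives $d'_l=d_j$. Taking $T=P^*$ then gives $\mathcal I=\{l\}$. With Step 1, this proves $P_j=P'_l$. ∎

### A.4 Proofs of Proposition 3 and Theorem 2

**Proof of Proposition 3.** Write $X=\sum_Va_V\varepsilon_V$. In any model the columns $a_V$ are nonzero and pairwise non-proportional:

- The columns of the measured variables form an invertible matrix, and each has at most one nonzero entry in any $P_j$.
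- The columns of $L_j$ are nonzero on all $m_j\ge2$ entries of $P_j$, and are pairwise non-proportional there.
- The columns of later groups vanish on $P_j$.

Moreover, $a_V$ has at least two nonzero entries exactly when $V$ has a child. The Kagan–Linnik–Rao theorem therefore matches the noise terms to be probed in $G$ one-to-one with those in $G'$, so that $a_s=\kappa_sa'_s$ with $\kappa_s\neq0$.

Let $\mathbb K$ be the field generated by the parameters of both models. It contains each $\kappa_s$. Choose all $\mu_s,\nu_s$ algebraically independent over $\mathbb K$, and put

$$\mu'_s=\mu_s\kappa_s\omega_s/\omega'_s,\qquad \nu'_s=\nu_s+\mu_s^2\omega_s-\mu_s'^2\omega'_s.$$

Take each $\nu_s$ large enough that $\nu_s,\nu'_s>0$. The primed numbers generate the same field over $\mathbb K$ as the unprimed ones, so they too are algebraically independent over $\mathbb K$. Matched probes have equal variances and equal covariances with $X$. Distinct probes are uncorrelated in both models. ∎

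**Proof of Theorem 2.** Part (a) follows from Proposition 3 and Theorem 1. A model that meets the bound is regular, so applying (a) in both directions gives (b). ∎

### A.5 Proof of Theorem 3

If $m<m^*(d,g)$, then either $m\le d$, or $m>d$ and $\binom{m-g}2\le d$. A single group with independent members and only pure children is terminal. So it suffices to prove (a) and (b).

**Part (a).** Take a single latent variable $L_0$ with four pure children, and a group $L_1=\beta L_0+\varepsilon$ with $\beta\in\mathbb R^d$. Add the measured variables

$$X_i=\lambda_i^\top L_1+\varepsilon_i\quad(1\le i\le m),\qquad X_0=\lambda_0^\top L_1+\gamma L_0+\varepsilon_0.$$

Since $m\le d$, there is a unique $v\in\mathbb R^d$, supported on the first $m$ coordinates, with $\lambda_0^\top v=1$ and $\lambda_i^\top v=0$ for $2\le i\le m$.

Replace $\beta$ by $\beta'=\beta+\gamma v$. Delete the edge $L_0\to X_0$, and add the edge $L_0\to X_1$ with coefficient $\gamma'=-\gamma\lambda_1^\top v$. The total effect of $L_0$ on each measured variable is unchanged, so $X$ is the same random vector. But now $X_0$ is pure and $X_1$ is not.

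The vector $v$ is nonzero and does not involve $\lambda_1$, so $\lambda_1^\top v\ne0$. The change of parameters therefore has a rational inverse, and the new model is generic.

**Part (b).** The construction trades Gaussian components between noise terms, as in [17]. Let $a_1,\dots,a_d\in\mathbb R^m$ be the loading vectors of the terminal group, where the first $h=d-g$ belong to the members with non-Gaussian noise. Put

$$U=\sum_{s=1}^da_s\varepsilon_s+E,$$

where $\varepsilon_s$ are the noise terms of the group and $E$ collects those of its cluster $P$. The vector $U$ is independent of all other noise terms and affects only $X_P$. The rest of the model reaches $X_P$ only through $a_1,\dots,a_h$. It is therefore enough to preserve $a_1,\dots,a_h$ and the distribution of $U$.

Let $\theta$ consist of the loadings and variances that occur in $U$, and define

$$\psi(\theta)=(a_1,\dots,a_h,\operatorname{Cov}U).$$

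*The differential of $\psi$ is onto.* With $a_1,\dots,a_h$ fixed, the derivatives of $\operatorname{Cov}U$ include

- all diagonal matrices,
- the matrices $a_sa_s^\top$ for $s\le h$,
- all matrices $A\vee(a_{h+1},\dots,a_d)$.

Attach generic probes $y_1,\dots,y_h$ to the first $h$ noise terms, and take $H$ as in (2), with $r=m-g$. The equation $HF=0$ says that $H_Pa_s=-\mu_sH_{y_s}$ for $s\le h$ and $H_Pa_s=0$ for $s>h$. So $H_P$ has rank $r$, and its kernel is spanned by $a_{h+1},\dots,a_d$.

As in (2), the third family is the kernel of $S\mapsto H_PSH_P^\top$. The images of the first two families include nonzero multiples of all $H_xH_x^\top$, and these span by Lemma 2(b). The three families therefore span all symmetric matrices. Since $a_1,\dots,a_h$ are themselves parameters, the differential is onto.

Let $\mathbb K$ be the field generated by the parameters of $G$ outside $\theta$. By the Jacobian criterion and Assumption 2, the coordinates of $\psi(\theta)$ are algebraically independent over $\mathbb K$. Here each symmetric pair of covariance entries is counted once.

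*The candidate.* For (i), add to the group a parentless latent variable with Gaussian noise. For (ii), add an edge from a member of $P$ with Gaussian noise to another member. In case (ii), use the total effects $a_s$ as parameters in place of the direct loadings, which is an invertible polynomial change.

In either case let $\theta'$ be the enlarged parameter vector, and define $\psi'(\theta')$ in the same way as $\psi$. Let $\theta'_0$ extend $\theta$ by zero for each new coefficient and by one for the new variance, if there is one. Then $\psi'(\theta'_0)=\psi(\theta)$, and the differential of $\psi'$ at $\theta'_0$ is onto.

Choose some coordinates $\xi$ of $\theta'$ such that $(\psi',\xi)$ is a local diffeomorphism at $\theta'_0$. Arbitrarily near $\theta'_0$ there is then a point $\theta'$ with $\psi'(\theta')=\psi(\theta)$ and with $\xi$ algebraically independent over $\mathbb K(\psi(\theta))$. The transcendence degree of $\mathbb K(\theta')$ over $\mathbb K$ equals the number of coordinates of $\theta'$. So the enlarged model satisfies Assumption 2.

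*Equality of distributions.* The variances have changed only slightly, and we realize these changes by rescaling the Gaussian components. Non-Gaussian noise terms remain non-Gaussian. In both models, $U$ is the same linear combination of the same non-Gaussian summands, plus an independent centred Gaussian vector. Since $\operatorname{Cov}U$ is unchanged, the two Gaussian vectors have the same covariance. Hence $U$ has the same distribution.

Finally, the modified group has $m\ge2$ pure measurement variables in (i) and $m-2\ge2$ in (ii). It shares no measured child with another group. The new model is therefore a regular candidate. ∎
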